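# How to Handle Counterexamples That Are Too Long to Read: Upper and Lower Bounds for the log m Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithms learn a Mealy machine with $n$ states and $k$ inputs using $\mathcal O(kn^2+n\log m)$ queries, where $m$ is the length of the longest counterexample. Balcázar et al. asked whether an efficient learner can avoid the dependence on $m$. The term $n\log m$ dominates only when $m$ is exponential, so we study learners that cannot afford to read their counterexamples. Suppose that counterexamples are given by grammars of size $s$, so that $\log m$ can be of order $s$. We present a randomized algorithm that runs in expected time polynomial in $k$, $n$ and $s$ and asks $\mathcal O(kn^2+n^4\log s\log\log s)$ queries in expectation. The dependence on $s$ is exponentially smaller than that of binary search. A variant with the same time bound asks $\tilde{\mathcal O}(kn^5)$ queries, whatever the values of $m$ and $s$. We also prove that the grammar is essential. If an efficient learner can only probe a counterexample and replay parts of it, then it needs $\Omega(n\log m)$ queries for large alphabets, and the same up to a logarithmic factor for three inputs.

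## 1 Introduction

Active automata learning builds a state machine model of a system by experimenting with it. In the framework of Angluin [1], a learner obtains its information from a teacher in two ways.

**Output queries.** The learner chooses an input word and is told how the hidden machine responds.

**Equivalence queries.** The learner proposes a hypothesis. If it is wrong, the teacher returns an input word on which it fails.

The algorithm of Rivest and Schapire [18], TTT [9] and $L^\#$ [20] all ask at most $n$ equivalence queries and

$$\mathcal O(kn^2+n\log m)$$

output queries. Here $n$ is the number of states, $k$ the number of inputs, and $m$ the maximal length of a counterexample. The first term is unavoidable for learners that ask $o(kn)$ equivalence queries [3]. The second pays for one binary search in each counterexample. Balcázar et al. [3] asked whether a polynomial algorithm can make the number of queries independent of $m$. Kruger [11] returned to this question, proved that strategic $L^\#$ pays a term of this kind, and suggested that a general lower bound containing $m$ should exist.

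The second term exceeds the first only if $m>2^{kn}$. If such a word is written out, a learner that is polynomial in its input has almost enough time to enumerate all $n$-state machines. This loophole alone removes $m$ (see Section 3.4), but it gives no efficient way of handling a long counterexample. We therefore ask for a learner whose time is polynomial in a *short description* of the counterexample.

Long counterexamples often have short descriptions. The padding in Kruger's lower bound consists mostly of one repeated input. More generally, a grammar with the rules

$$X_0\to a,\quad Y_0\to b,\quad X_{j+1}\to X_jY_j,\quad Y_{j+1}\to Y_jX_j\qquad(0\le j<i)$$

describes a word of length $2^i$ with $2i+2$ rules. Binary search can be carried out on the grammar without expanding it, but it spends $i$ queries. Its cost is thus linear in the size of what the teacher sends.

We show that the answer to the question depends on how the counterexample is presented.

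1. **With a grammar, $m$ is not necessary.** For grammars of size at most $s$, we learn the target with at most $n$ equivalence queries and an expected number of
$$\mathcal O(kn^2+n^4\log s\log\log s)$$
output queries, in expected time polynomial in $k,n,s$ (Theorem 3.8). With the same time bound, $\tilde{\mathcal O}(kn^5)$ queries suffice for all $m$ and $s$ (Theorem 3.10).
2. **Without a grammar, $m$ is necessary.** Suppose the learner can inspect and replay only $\mathrm{poly}(k,n,\log m)$ positions and segments of its counterexamples. Then the term $n\log m$ is optimal for large alphabets, and optimal up to a factor $\mathcal O(\log(kn\log m))$ for every $k\ge3$ (Theorem 4.2).

The first result is the main one. Its algorithm searches through the rules of the grammar instead of the positions of the word. To do so, it needs to test many rules with a single word, and it builds such words from the group structure of the hypothesis.

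**Related work.** Kruger, Garhewal and Vaandrager [12] sharpened the lower bound of [3] and proved further lower bounds for $L^\#$. Recent analyses of $L^\#$ and its variants retain the term $n\log m$ [13, 21]. Chase and Freitag [7] obtain polynomial query bounds that are independent of $m$, without a polynomial bound on running time. Marušić and Worrell [16] learn multiplicity tree automata from counterexamples compressed as DAGs, with a number of queries linear in the size of the DAG.

We use several known ideas. Our basic search is that of Rivest and Schapire [18], and we allow long access words as Kearns and Vazirani [10] do. Inducting on rank, with a group at each rank, is a standard method for finite semigroups; see for instance [5]. Random subproducts come from computational group theory [2], and Lemma 3.6 resembles the self-correction argument of Blum, Luby and Rubinfeld [4]. Section 3.4 uses the halving algorithm [14].

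**Approach.** Section 2 introduces the learning game and the basic tools. Section 3 presents the algorithm and its complexity. Section 4 proves the lower bound. The proofs for Sections 2 and 3 are in Appendix A.

## 2 Preliminaries

Logarithms have base 2, and we assume $n\ge2$.

### 2.1 Mealy Machines and Grammars

**Definition 2.1.** A *Mealy machine* $\mathcal M=(Q,I,O,q_0,\delta,\lambda)$ consists of finite sets of states, inputs and outputs, an initial state, and total maps $\delta:Q\times I\to Q$ and $\lambda:Q\times I\to O$. For $\sigma\in I^+$, we write $\mathrm{out}_{\mathcal M}(\sigma)$ for the last output produced when $\sigma$ is read from $q_0$. Two machines are *equivalent* if they have the same function $\mathrm{out}$.

**Definition 2.2.** A *grammar*, or straight-line program, is a list of rules $X\to a$ with $a\in I$ and $X\to YZ$, one for each nonterminal $X$, where $Y$ and $Z$ have earlier rules. Its *size* is the number of rules. Each nonterminal derives a single word, which we denote by the same symbol. The grammar represents the word of its last nonterminal.

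We also allow a trivial grammar for the empty word. Given a grammar, one can compute in polynomial time the length of its word, a grammar for any specified factor (contiguous subword), and the action of the word on the states of a given machine [15]. The same holds when the terminals themselves stand for words given by grammars.

**Definition 2.3.** In the *compressed learning game*, the teacher holds a machine $\mathcal M$ with at most $n$ states and $k$ inputs.

- An *output query* is a grammar for a word $\sigma\in I^+$. The answer is $\mathrm{out}_{\mathcal M}(\sigma)$.
- An *equivalence query* is a machine $\mathcal H$. The answer is `yes` if $\mathcal H$ is equivalent to $\mathcal M$. Otherwise it is a grammar of size at most $s$ for a word $\sigma$ with $\mathrm{out}_{\mathcal H}(\sigma)\ne\mathrm{out}_{\mathcal M}(\sigma)$.

The learner knows neither $n$ nor $s$. In asymptotic bounds we assume $s\ge\max(n,4)$. Every counterexample in the usual sense has a prefix on which the last outputs differ, and taking a prefix at most doubles the size of a grammar. We write $\mathrm{out}$ for $\mathrm{out}_{\mathcal M}$.

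### 2.2 Basis, Hypothesis and Faults

The learner maintains a *basis* $S\subseteq I^*$ and a set of *witnesses* $E\subseteq I^+$, both stored as grammars. The *row* of a word $u$ is

$$\mathrm{row}(u)=(\mathrm{out}(ue))_{e\in E}.$$

Initially $S=\{\varepsilon\}$ and $E=\emptyset$. There are two ways to *extend* the basis.

**(E1)** If $\mathrm{row}(u)$ is not the row of any basis element, add $u$ to $S$.

**(E2)** If $\mathrm{row}(u)=\mathrm{row}(q)$ for some $q\in S$, but $\mathrm{out}(uv)\ne\mathrm{out}(qv)$ for some $v\in I^+$, add $u$ to $S$ and $v$ to $E$.

The basis elements always have distinct rows, so they reach distinct states of $\mathcal M$. Hence $|E|<|S|\le n$, and computing a row costs fewer than $n$ queries. A *round* is a period in which $S$ and $E$ are unchanged. Every extension ends the current round immediately.

For $q\in S$, let $q\star u$ be the basis element whose row is $\mathrm{row}(qu)$. If the learner tries to compute $q\star u$ and there is no such element, it applies (E1).

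The *hypothesis* $\mathcal H$ has state set $S$, initial state $\varepsilon$, transitions $(q,a)\mapsto q\star a$ and outputs $(q,a)\mapsto\mathrm{out}(qa)$. We write $q\cdot u$ for the state that $\mathcal H$ reaches from $q$ on $u$. Thus $q\cdot u$ is a prediction that costs no queries, and $q\star u$ is an observation.

**Definition 2.4.** A word $u$ is *faulty at* $q\in S$ if $\mathrm{row}(qu)\ne\mathrm{row}(q\cdot u)$.

Single inputs and the empty word are never faulty. Whenever we say that the learner has a faulty word, it also has a state at which the word is faulty. The search of Rivest and Schapire takes the following form.

**Lemma 2.5.** *Let $u_1\cdots u_t$ be faulty at $q$. A procedure* LOCATE *asks at most $2n+\lceil\log t\rceil$ queries and either extends the basis or finds an $i$ such that $u_i$ is faulty at $q\cdot u_1\cdots u_{i-1}$. It runs in polynomial time, even when the sequence $u_1,\dots,u_t$ is given by a grammar.*

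### 2.3 Permutation Groups

We need a consequence of the membership algorithm of Sims [19], which runs in polynomial time [8].

**Lemma 2.6.** *Given permutations $g_1,\dots,g_t$ of a set of at most $n$ points and an element $g$ of the group they generate, one can compute in polynomial time a grammar for a product of the $g_i$ that equals $g$ and has $2^{\mathcal O(n^2\log n)}$ factors.*

## 3 Learning from Compressed Counterexamples

A counterexample quickly yields a faulty nonterminal. Applying LOCATE to its rule gives a faulty child, but repeating this may take $s$ steps. This section gives a faster way down the grammar. We first extract a group from the hypothesis (Section 3.1) and explain how it lets us test many nonterminals together (Section 3.2). The main loop follows in Section 3.3, and its analysis in Section 3.4. In the description of the algorithm, $s$ is the size of the current grammar.

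### 3.1 Definitions and the Window Graph

The *rank* of a word $u$ is $|S\cdot u|$, the number of states in which $\mathcal H$ can be after reading $u$ from an arbitrary state. Since $|S\cdot uvw|\le|S\cdot v|$, a factor has at least the rank of the whole word.

Fix a faulty nonterminal $X$, and let $r$ be its rank. An *atom* is a nonterminal that has rank greater than $r$ or a rule of the form $A\to a$. The *tree* of $X$ is its derivation tree with the atoms left unexpanded. Its leaves are atoms, and its inner nodes have rank exactly $r$. Every nonterminal in this tree derives a sequence of atoms.

Put $\ell=2s+1$. A nonterminal of the tree is *short* if it derives at most $\ell$ atoms, and *long* otherwise. Assume for now that $X$ is long.

**Definition 3.1.** A *window* is a sequence of $\ell$ consecutive atoms in the atom sequence of $X$. The *window graph* has the distinct windows as vertices. For every sequence $VA=A'V'$ of $\ell+1$ consecutive atoms, where $V,V'$ are windows and $A,A'$ are atoms, it has an edge from $V$ to $V'$ labelled $A$. For a window $V$, put $T_V=S\cdot V$.

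We identify a walk with the sequence of its labels. For a long nonterminal $Z$, let $U_Z$ and $V_Z$ be its first and last windows, and write $Z=U_Z\hat Z$. Then $\hat Z$ is a walk from $U_Z$ to $V_Z$. We call $Z$ *crossing* if it is long and these two windows lie in different strongly connected components.

**Lemma 3.2.**

1. *The window graph has at most $s\ell$ vertices and at most $s\ell$ edges, and it can be computed in polynomial time.*
2. *Every $T_V$ has $r$ elements. If $y$ is a walk from $V$ to $V'$, then $q\mapsto q\cdot y$ is a bijection from $T_V$ to $T_{V'}$.*
3. *In polynomial time, $X$ can be written as a concatenation of at most $s^2\ell+1$ nonterminals of its tree, none of which is crossing.*

Within one component, each long nonterminal can be completed to a closed walk on which the hypothesis acts as the identity.

**Lemma 3.3.** *Let $Z$ be long, and let $U_Z$, $V_Z$ and a window $W$ lie in one strongly connected component. In polynomial time one can compute grammars for a walk $\alpha_Z$ from $W$ to $U_Z$ and a walk $\gamma_Z$ from $V_Z$ to $W$, each of at most $s^2\,2^{\mathcal O(n^2\log n)}$ atoms, such that*

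$$L_Z=\alpha_Z\,\hat Z\,\gamma_Z$$

*satisfies $p\cdot L_Z=p$ for all $p\in T_W$.*

We call $L_Z$ the *loop* of $Z$. A sequence of atoms is *light* if it obeys the length bound of Lemma 3.3, with the constant chosen so that windows are light. LOCATE searches a light sequence with $\mathcal O(n^2\log n+\log s)$ queries.

### 3.2 Motivation for the Random Tests

The algorithm works in *phases*. A phase starts with the faulty nonterminal $X$, and it *succeeds* when it extends the basis or finds a faulty atom. A faulty atom is not a single input, so its rank exceeds $r$. A round therefore has at most $n$ phases.

Within a phase, we would like to find the first faulty nonterminal by binary search, testing the first $i$ nonterminals together by concatenating them. Three things can hide a fault in such a test.

- A later part of the word may merge the correct and the incorrect state. Closed walks prevent this in $\mathcal H$, because they act as permutations.
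- Two faults may cancel. We guard against this by including each loop with probability $1/2$.
- The concatenation may bring $\mathcal M$ to an undiscovered state in which the fault does not occur. We cannot prevent this, but we will be able to recover the undiscovered state afterwards.

To reason about observations, the learner makes *checks* of three kinds.

**(C1)** $q\star uv=(q\star u)\star v$, for $q\in S$ and words $u,v$.

**(C2)** $q\star y=q\cdot y$, for $q\in S$ and a light sequence $y$.

**(C3)** $q\star y\in T_{V'}$, for a walk $y$ from $V$ to $V'$ and $q\in T_V$.

These statements need not be true, but a false instance is just as useful as a true one.

**Lemma 3.4.** *A check asks $\mathcal O(n)$ queries. Either it confirms its statement, or the phase succeeds after $\mathcal O(n^2\log n+\log s)$ further queries.*

The additional cost arises at most once per phase, and we leave it out of the next two lemmas. Fix a window $W$ and put $T=T_W$. A word *passes* if it is not faulty at any state of $T$. Testing this takes at most $n^2$ queries.

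**Lemma 3.5.** *Let $Z$ be as in Lemma 3.3. Unless the phase succeeds, $\mathcal O(n)$ queries turn a state of $S$ at which $Z$ is faulty into a state of $T$ at which $L_Z$ is faulty, and conversely.*

The next lemma deals with a fault that the tests have missed.

**Lemma 3.6.** *Let $P,L,R$ be closed walks at $W$ that fix every state of $T$ in $\mathcal H$. Suppose that $L$ is faulty at a given state of $T$, and that $PR$ and $PLR$ both pass. Then $\mathcal O(n^2)$ queries make the phase succeed.*

### 3.3 Main Loop

In each round, the learner builds $\mathcal H$ and asks an equivalence query. Suppose it receives a counterexample $wa$ with $a\in I$, and let $q=\varepsilon\cdot w$. Then $\mathrm{out}(wa)\ne\mathrm{out}_{\mathcal H}(wa)=\mathrm{out}(qa)$.

If $\mathrm{row}(w)=\mathrm{row}(q)$, the learner applies (E2). Otherwise $w$ is faulty at $\varepsilon$. The word $w$ is a concatenation of at most $s$ nonterminals, namely the left children along the rightmost path of the derivation tree. LOCATE finds a faulty one or extends the basis. The learner then runs Algorithm 1, and repeats it on each faulty atom found, until the basis is extended.

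A *random subproduct* of a list of words keeps each word independently with probability $1/2$ and concatenates the kept words in order. Let $\rho=\mathcal O(\log\log s)$ be the least positive integer with $(1+\log s)(3/4)^\rho\le1/2$.

**Algorithm 1.** One phase, started with a faulty nonterminal $X$.

The phase stops as soon as it succeeds. Whenever it holds a *short* faulty nonterminal, including at the start, it applies LOCATE to the atoms of that nonterminal and thereby succeeds.

1. Apply LOCATE to the decomposition of Lemma 3.2(3). This gives a faulty nonterminal $Y$ that is long and not crossing.
2. Put $W=U_Y$. List the distinct long nonterminals in the subtree of $Y$ in the order of their rules, as $Z_1,\dots,Z_J=Y$. Compute their loops $L_1,\dots,L_J$.
3. Repeat the following *attempt*.
   - **(a)** Put $lo=0$ and $hi=J$. While $hi-lo>1$, let $i=\lfloor(lo+hi)/2\rfloor$ and test $\rho$ fresh random subproducts of $L_1,\dots,L_i$. If they all pass, put $lo=i$. Otherwise put $hi=i$ and store one that does not pass.
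   - **(b)** Obtain a faulty $Z_j$ with $j\le hi$. If $hi=J$, take $Y$. Otherwise apply LOCATE to the last stored subproduct, and then Lemma 3.5.
   - **(c)** Apply LOCATE to the two children of $Z_j$. If the faulty child is long, it is some $Z_h$ with $h\le lo$. Use Lemma 3.5 to find a state of $T$ at which $L_h$ is faulty.
   - **(d)** Draw fresh random subproducts $P$ of $L_1,\dots,L_{h-1}$ and $R$ of $L_{h+1},\dots,L_{lo}$. If $PR$ and $PL_hR$ both pass, apply Lemma 3.6.

Step 2 is possible because the walk $\hat Y$ stays in one component and contains every $\hat Z_i$. In step (b), LOCATE returns a state of $T$, because the loops fix $T$ in $\mathcal H$.

### 3.4 Complexity Analysis

The analysis does not require the outcomes of the tests to be monotone in $i$.

**Lemma 3.7.** *Each attempt makes the phase succeed with probability at least $1/4$. A phase asks $\mathcal O(n^2\log s\log\log s)$ output queries in expectation.*

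**Theorem 3.8.** *In the compressed learning game, the algorithm learns the target with probability 1. It asks at most $n$ equivalence queries and, in expectation,*

$$\mathcal O(kn^2+n^4\log s\log\log s)$$

*output queries. Its hypotheses have at most $n$ states, and its expected running time is polynomial in $k$, $n$ and $s$.*

The remaining dependence on $s$ matters only when the grammar itself is exponentially large. In that case the learner has time for exhaustive search.

**Lemma 3.9.** *For every $N\ge2$ there is a deterministic procedure that, given a counterexample, asks $\mathcal O(kN\log N)$ output queries and runs in time $(2N)^{kN}\mathrm{poly}(k,n,N,s)$. It either extends the basis or reports failure, and it does not fail if $N\ge n$.*

For counterexamples that are written out, this lemma and ordinary binary search already give a bound without $m$. For grammars they do not. For example, with $s=n^{100}$ there is no time for exhaustive search, and binary search may cost about $n^{100}$ queries. Theorem 3.8 covers this range.

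**Theorem 3.10.** *In the compressed learning game, the target can be learned in expected time polynomial in $k$, $n$ and $s$, with at most $n$ equivalence queries and an expected number of*

$$\mathcal O\big(kn^5\log n\,\log(kn)\big)$$

*output queries. This bound depends on neither the length nor the grammar size of the counterexamples.*

## 4 Lower Bound Proofs

We now take the grammar away. The learner can still use a long counterexample, but only by referring to positions in it.

### 4.1 Counterexamples That Can Only Be Probed

**Definition 4.1.** In the *probe game*, the teacher keeps each counterexample and announces only its length, which is at most $m$.

- A *probe* names a position in an earlier counterexample. It reveals the input at that position and the state that the refuted hypothesis reaches there.
- An output query is a concatenation of *pieces*. A piece is a single input, or a factor of an earlier counterexample given by its first and last positions. The answer is the last output.

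A learner has *budget* $D$ if its hypotheses have at most $D$ states and it uses at most $D$ equivalence queries, probes and pieces in total. Its computation is unrestricted.

The algorithm of Rivest and Schapire plays this game with budget $\mathcal O(kn^3+n^2\log m)$. Each step of its binary search uses one probe, and each witness is a single piece.

### 4.2 A Lower Bound on the Query Complexity

**Theorem 4.2.** *Let $k\ge3$, $D\ge\max(n,100)$ and $m\ge D^{14}$. Let $b$ be the least integer with $(k-1)^{b-1}\ge100D^5$, and suppose $n\ge b+3$. For every randomized learner with budget $D$, there are a target with at most $n$ states and a teacher such that, with probability at least $9/10$, the learner does not receive* `yes` *within*

$$\Big\lfloor\frac{n-2}{b+1}\Big\rfloor\cdot\Big\lfloor\frac{\log m}{5}\Big\rfloor=\Omega\Big(\frac{n\log m}{1+\log D/\log k}\Big)$$

*output queries.*

For $k\ge D^{\Omega(1)}$, the bound is $\Omega(n\log m)$.

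*Proof.* Put

$$g=\Big\lfloor\frac{n-2}{b+1}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log m}{5}\Big\rfloor,\qquad B=100D^4,\qquad C=\Big\lfloor\sqrt{m/(2D)}\Big\rfloor .$$

Then $b\le D$, $C\ge m^{3/7}\ge D^6$ and $2^d\le\sqrt C$.

*The target.* Fix three inputs $0$, $1$ and $\#$. A *password* is $\#$ followed by $b-1$ inputs different from $\#$. Two occurrences of passwords in a word never overlap. Choose disjoint sets $\Pi_1,\dots,\Pi_g$ of $B$ passwords each, and draw secrets $z_i\in\Pi_i$ uniformly and independently.

A word that starts with $0^{i-1}1$, where $i\le g$, belongs to *branch* $i$. Its last output is 1 if it contains $z_i$. In all other cases the last output is 0. This needs $g$ states to select the branch, $b$ states per branch to match the secret, and two sinks. The total is at most $n$.

*The teacher.* Initially all branches are *closed*. Given a hypothesis $\mathcal H$, the teacher takes the first closed branch $i$ and draws a word

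$$0^{i-1}1\;x_1x_2\cdots x_{C^2}\;\#$$

whose *blocks* $x_j$ are uniform and independent in $\Pi_i$. This word has length at most $m$. The teacher divides the blocks into $C$ *cells* of $C$ consecutive blocks, and marks a uniformly random cell.

Call $z\in\Pi_i$ *lonely* if, from some state of $\mathcal H$, no other password in $\Pi_i$ leads to the same state as $z$. If $z_i$ is lonely or does not occur in the marked cell, the teacher *gives up*.

Otherwise it edits the word. Each block equal to $z_i$ is replaced by another password in $\Pi_i$ with the same effect on the state that $\mathcal H$ has at that point. There is one exception. If the last output of $\mathcal H$ is not 1, the first occurrence of $z_i$ in the marked cell is retained, and we call the counterexample *positive*. Editing does not change the last output of $\mathcal H$, so the edited word is a counterexample.

Branch $i$ *opens* when a probe or an endpoint of a piece falls in the marked cell of one of its counterexamples. Once all branches are open, or the teacher has given up, it answers with `yes` or a shortest counterexample. The latter has length at most $n+D\le m$ [17].

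*A game without the secret.* Draw the blocks and marked cells in advance, for every branch and each of the $D$ possible equivalence queries. For each $i$, define a game $G_i$ with the same random choices and the following changes.

- Counterexamples on branch $i$ are not edited, and the teacher never gives up on them.
- A query on branch $i$ is answered with 1 exactly when one of its pieces covers the marked cell of a positive counterexample on branch $i$.
- The game stops when branch $i$ opens or the teacher gives up on another branch.

The run of $G_i$ does not depend on $z_i$. Call a password in $\Pi_i$ *exposed* if, in this run, it is lonely for some hypothesis, or it is a block containing a probe or an endpoint of a piece, or it occurs in a query across a boundary between pieces. These cases account for at most $D^3$, $2D$ and $D$ passwords, respectively. Hence $z_i$ is exposed with probability at most $2D^3/B$. The probability that $z_i$ is missing from some marked cell of branch $i$ is at most $De^{-C/B}$.

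Suppose neither event occurs. We claim that the learner sees the same answers in the real game and in $G_i$ until $G_i$ stops. This follows by induction on the steps of the game. The teacher has no reason to give up on branch $i$. Probes avoid the replaced blocks of that branch, and editing preserves the states of the hypothesis outside these blocks. The two versions of an output query differ only in complete blocks inside pieces, where $z_i$ has been replaced by another element of $\Pi_i$. They therefore select the same branch, and they get the same answer if that branch is not $i$. On branch $i$, the real query contains $z_i$ exactly when a piece contains a retained block. No endpoint lies in a marked cell of branch $i$, so this is the rule used in $G_i$.

*Finding a marked cell.* In $G_i$, fix all random choices except the marked cells of branch $i$. Until it stops, the run is then determined by the answers to queries on branch $i$. Each of the $2^d$ possible sequences of the first $d$ answers leads the learner to touch at most $2D$ cells before it receives another such answer. This gives a fixed set of at most $2D\cdot2^d$ cells, each marked with probability $1/C$. So branch $i$ opens after at most $d$ answered queries on it with probability at most $2D\cdot2^d/C\le2D/\sqrt C$.

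Summing over the $g\le D$ branches, the probability that any of these events occurs is at most

$$\frac{2D^4}{B}+D^2e^{-C/B}+\frac{2D^2}{\sqrt C}\le\frac1{50}+D^2e^{-D^2/100}+\frac2D<\frac1{10}.$$

If none occurs, the teacher never gives up. Indeed, the first time it did so, on a branch $i$, the real game would still agree with $G_i$, contradicting the claim. The learner must then open every branch before it receives `yes`, and each branch costs more than $d$ output queries. Averaging over the choices of the teacher gives a fixed target and teacher with the stated property. □

## 5 Conclusion and Future Work

We studied the term $n\log m$ in the range where it dominates, for learners that are too fast to read their counterexamples. If a counterexample can only be probed and replayed, a general lower bound of the kind that Kruger anticipated holds. If it comes with a grammar, an efficient learner needs only $\mathrm{poly}(k,n)$ queries.

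The upper bounds count queries. The queried words are compressed and may be exponentially long. A teacher who holds a model can answer them in polynomial time, but the bounds do not reduce the number of symbols sent to a physical system.

We do not expect the factor $n^4$ to be optimal. It arises from $n$ rounds, $n$ ranks per round and $n^2$ queries per test, and it remains open whether $\mathcal O(kn^2)$ queries suffice in the compressed game. We also do not know whether randomization is needed. Finally, tree automata require compressed counterexamples even when the teacher returns smallest ones, which makes them a natural next case for this kind of search.

## A Omitted Proofs

### Lemma 2.5

Put $q_i=q\cdot u_1\cdots u_i$. Compute $\mathrm{row}(qu_1\cdots u_t)$, and choose $e\in E$ at which it differs from $\mathrm{row}(q_t)$. The values

$$o_i=\mathrm{out}(q_i\,u_{i+1}\cdots u_t\,e)$$

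satisfy $o_0\ne o_t$. Binary search finds an $i$ with $o_{i-1}\ne o_i$ using $\lceil\log t\rceil$ queries.

Now compute $\mathrm{row}(q_{i-1}u_i)$. If it differs from $\mathrm{row}(q_i)$, then $u_i$ is faulty at $q_{i-1}$. Otherwise (E2) applies to the word $q_{i-1}u_i$ with witness $u_{i+1}\cdots u_te$. Each state and suffix needed by the search can be computed from the grammar in polynomial time. □

### Lemma 2.6

The algorithm of [8, 19] fills a table of at most $n^2$ coset representatives for a chain of point stabilizers. Each new entry results from sifting a generator or a product of two earlier entries. Sifting multiplies by the inverses of at most $n$ earlier entries. Each entry is therefore a product of at most $n+2$ factors, each of which is a generator, an earlier entry, or the inverse of an earlier entry. When the table is complete, sifting $g$ expresses it as a product of at most $n$ entries.

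Record these products in a grammar, with a nonterminal for each entry and for its inverse. This expresses $g$ as a product of at most $(n+2)^{n^2+1}$ generators and inverses of generators. Finally, replace $g_i^{-1}$ by $g_i^{n!-1}$, using repeated squaring. □

### Lemma 3.2

1. Take $\ell$ or $\ell+1$ consecutive leaves of the tree, and let $Z\to Z'Z''$ be the rule at their lowest common ancestor. The leaves form a nonempty suffix of the atom sequence of $Z'$ followed by a nonempty prefix of that of $Z''$. For either length, each rule gives at most $\ell$ such sequences. This is the usual count of factors in a grammar [6]. The sequences can be listed from the first and last $\ell$ atoms of each nonterminal.

2. An interval of leaves is a disjoint union of maximal complete subtrees, at most two at each depth, and hence at most $2s$ in total. A window has $2s+1$ leaves, so one of these subtrees is rooted at an inner node, which has rank $r$. The window thus has rank at most $r$. As a factor of $X$, it also has rank at least $r$.

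   Now consider an edge with $VA=A'V'$. We have
   $$T_V\cdot A=S\cdot VA=S\cdot A'V'\subseteq T_{V'}.$$
   The left side has at least $r$ elements, because $VA$ is a factor of $X$. So $A$ maps $T_V$ bijectively to $T_{V'}$. The statement for walks follows by composition.

3. Start with $X$, and replace crossing nonterminals by their children until none is left. The walk $\hat X$ never returns to a component that it has left, so fewer than $s\ell$ of its steps change component. Every occurrence of a crossing nonterminal in the tree is an ancestor of the leaf of such a step. A leaf has at most $s$ ancestors, so there are at most $s^2\ell$ replacements. □

### Lemma 3.3

For each window $V$ in the component, choose shortest paths $\alpha_V$ from $W$ to $V$ and $\beta_V$ from $V$ to $W$. In particular, $\alpha_W$ is empty. For a walk $y$, let $[y]$ be the bijection of Lemma 3.2(2). We compose bijections from left to right.

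Let $G$ be the permutation group on $T_W$ generated by $[\alpha_V\beta_V]$ for the vertices $V$ of the component, and by $[\alpha_VA\beta_{V'}]$ for its edges from $V$ to $V'$ with label $A$. There are at most $2s\ell$ generators, each given by a closed walk of at most $2s\ell$ atoms. For each edge,

$$[\alpha_VA\beta_{V'}]\,[\alpha_{V'}\beta_{V'}]^{-1}=[\alpha_V]\,[A]\,[\alpha_{V'}]^{-1}.$$

Along a closed walk $y$ at $W$, the right sides telescope to $[y]$. Hence $[y]\in G$.

Take $\alpha_Z=\alpha_{U_Z}$ and $y=\alpha_Z\hat Z\beta_{V_Z}$. The permutation $[y]$ can be computed from the grammar. Lemma 2.6 gives a concatenation $y'$ of $2^{\mathcal O(n^2\log n)}$ generating walks with $[y']=[y]^{-1}$. Put $\gamma_Z=\beta_{V_Z}y'$. □

### Lemma 3.4

If one of the required values of $\star$ does not exist, (E1) extends the basis. Assume that they all exist.

**(C1)** Compute $p=q\star u$, and the rows of $quv$ and $pv$. If the rows agree, the statement holds. If they differ at $e$, then $qu$ and $p$ have the same row but are separated by $ve$, so (E2) applies.

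**(C2)** Compute $q\star y$. If it differs from $q\cdot y$, apply LOCATE to the atoms of $y$. Since $y$ is light, this takes $\mathcal O(n^2\log n+\log s)$ queries. It extends the basis or finds a faulty atom.

**(C3)** If $y$ has fewer than $\ell$ atoms, check (C2) and use Lemma 3.2(2). Otherwise the last $\ell$ labels of $y$ form $V'$, so $y=y'V'$. Checks (C1) and (C2) give

$$q\star y=(q\star y')\star V'=(q\star y')\cdot V'\in T_{V'}.\qquad\square$$

### Lemma 3.5

Call $q\in S$ and $p\in T$ *partners* if $q\cdot U_Z=p\cdot\alpha_Z$. Since $S\cdot U_Z=T_{U_Z}=T\cdot\alpha_Z$, every $q\in S$ and every $p\in T$ has a partner, which can be found without queries.

Take partners $q$ and $p$, let $x=q\cdot U_Z$, and compute $y=x\star\hat Z$. A constant number of checks (C1) and (C2) confirm that

$$q\star Z=y\qquad\text{and}\qquad p\star L_Z=y\cdot\gamma_Z,$$

and (C3) confirms that $y\in T_{V_Z}$. The hypothesis predicts

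$$q\cdot Z=x\cdot\hat Z\qquad\text{and}\qquad p\cdot L_Z=(x\cdot\hat Z)\cdot\gamma_Z.$$

Both $y$ and $x\cdot\hat Z$ lie in $T_{V_Z}$, on which $\gamma_Z$ is injective. So $Z$ is faulty at $q$ if and only if $y\ne x\cdot\hat Z$, if and only if $L_Z$ is faulty at $p$. □

### Lemma 3.6

We describe $\mathcal O(n)$ checks that cannot all be confirmed. Let $L$ be faulty at $p\in T$.

For every $q\in T$, check that $q\star P\in T$ and that $q\star PR=(q\star P)\star R$. Suppose all these checks are confirmed, and define $\pi:T\to T$ by $\pi(q)=q\star P$. Since $PR$ passes, we have $\pi(q)\star R=q$ for all $q\in T$. Thus $\pi$ is injective, hence a permutation, and

$$x\star R=\pi^{-1}(x)\qquad\text{for all }x\in T.$$

Let $q=\pi^{-1}(p)$. Check that $p\star L\in T$, that $q\star PL=p\star L$, and that $q\star PLR=(p\star L)\star R$. Suppose these are confirmed too. Since $PLR$ passes,

$$\pi^{-1}(p)=q=q\star PLR=\pi^{-1}(p\star L).$$

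Hence $p\star L=p=p\cdot L$, although $L$ is faulty at $p$. So some check is not confirmed, and the phase succeeds by Lemma 3.4. □

### Lemma 3.7

For $0\le i\le J$, let $f(i)$ be the probability that a random subproduct of $L_1,\dots,L_i$ does not pass. These numbers are fixed throughout step 3. Call $i$ *quiet* if $f(i)\le1/4$. The index 0 is quiet.

Step (a) visits at most $1+\log s$ indices. At a visited index that is not quiet, all $\rho$ tests pass with conditional probability at most $(3/4)^\rho$. By the choice of $\rho$, the final value of $lo$ is quiet with probability at least $1/2$.

Suppose that $lo$ is quiet and that steps (b) and (c) do not end the phase. They produce a faulty loop $L_h$ with $h<j\le hi=lo+1$. The index $h$ is fixed before $P$ and $R$ are drawn. A random subproduct of $L_1,\dots,L_{lo}$ is distributed as an equal mixture of $PR$ and $PL_hR$. Therefore

$$\Pr[PR\text{ does not pass}]+\Pr[PL_hR\text{ does not pass}]=2f(lo)\le\tfrac12 .$$

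With probability at least $1/2$ both words pass, and then Lemma 3.6 ends the phase. So each attempt succeeds with probability at least $1/4$, whatever happened earlier. The expected number of attempts is at most 4.

Step (a) asks $\mathcal O(\rho n^2\log s)$ queries. Step 1 and steps (b)–(d) ask $\mathcal O(n^2+\log s)$ each. The final search through a light sequence occurs at most once and asks $\mathcal O(n^2\log n+\log s)$. Since $s\ge n$, the bound follows. □

### Theorem 3.8

There are at most $n$ rounds, each with at most one equivalence query. Within a round, each phase that does not extend the basis yields a faulty nonterminal of higher rank in the same grammar. Ranks lie between 1 and $n$, so the basis is extended within $n$ phases. By Lemma 3.7, each phase ends with probability 1. The learner therefore eventually receives `yes`.

The values $\mathrm{out}(qe)$, $\mathrm{out}(qa)$ and $\mathrm{out}(qae)$ for $q\in S$, $a\in I$ and $e\in E$ are stored between rounds. They cost $\mathcal O(kn^2)$ queries in total. Finding the first faulty nonterminal costs $\mathcal O(n+\log s)$ queries per round. The at most $n^2$ phases cost $\mathcal O(n^4\log s\log\log s)$ queries in expectation.

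It remains to bound the size of the grammars. All sequences, loops and subproducts built in a round are defined from the current hypothesis and counterexample. By Lemmas 3.2 and 3.3, they have grammars of size at most a fixed polynomial in $n$ and $s$. A new basis element is an old one followed by such a word. A new witness is a single input, or such a word followed by an old witness. Sizes therefore grow additively over the rounds and remain polynomial. Hence each attempt, and all other work in a round, takes polynomial time. □

### Lemma 3.9

Let the counterexample be $a_1\cdots a_ta$. Put

$$q_i=\varepsilon\cdot a_1\cdots a_i\qquad\text{and}\qquad w_i=q_i\,a_{i+1}\cdots a_t\,a .$$

Let $o$ be the last output of $\mathcal H$ on the counterexample. Define $c_i=1$ if $\mathrm{out}(w_i)=o$, and $c_i=0$ otherwise. Then $c_0=0$ and $c_t=1$.

Keep a set of candidates. Initially it contains all $(2N)^{kN}$ machines with states $1,\dots,N$, initial state 1 and outputs in $\{0,1\}$. Put $\tilde c_0=0$ and $\tilde c_t=1$. For $0<i<t$, let $\tilde c_i$ be the majority of the last outputs of the candidates on $w_i$, with ties resolved as 0.

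Without any queries, binary search finds an $i$ with $\tilde c_{i-1}=0$ and $\tilde c_i=1$. It evaluates each candidate on at most $s$ compressed words. Now query $w_{i-1}$ and $w_i$.

If $c_{i-1}\ne c_i$, then (E2) applies to $q_{i-1}a_i$, which has the same row as $q_i$. Otherwise one of the two predictions was wrong, and it was a majority vote. Discard the candidates that voted for it, which are at least half of them, and repeat. Report failure if no candidate is left.

There are $\mathcal O(kN\log N)$ repetitions. If $N\ge n$, one candidate behaves as $\mathcal M$ with the output $o$ renamed to 1 and all other outputs renamed to 0. This candidate is never discarded, so the procedure does not fail. □

### Theorem 3.10

On receiving a grammar of size $s'$, run Lemma 3.9 for $N=2,4,8,\dots$ as long as $(2N)^{kN}\le s'$, and stop if the basis is extended. If no run extends the basis, process the counterexample as in Section 3.3.

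The added runs take time polynomial in $k$, $n$ and $s$. They never go beyond the first power of two that is at least $n$, which is less than $2n$. They therefore ask $\mathcal O(kn\log n)$ queries per round.

If none of them extends the basis, that power of two was not tried, so $s'<(4n)^{2kn}$. Every grammar passed to Algorithm 1 thus satisfies

$$\log s'=\mathcal O(kn\log n)\qquad\text{and}\qquad\log\log s'=\mathcal O(\log(kn)).$$

Substituting these bounds into the count in the proof of Theorem 3.8 gives the result. □
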